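\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tO}{\tilde{\Omega}}
\newcommand{\tw}{\tilde{\omega}}

\begin{document}

\title{\bf Sharp spectral bounds for subscedastic weighted least squares estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A least squares estimate computed from an incorrect error covariance matrix may or may not improve on ordinary least squares (OLS). Bryan, Zhou and Li characterized the diagonal weights for which the generalized variance never exceeds that of OLS, and called them subscedastic. We strengthen their theorem in three respects. First, the comparison holds for every eigenvalue of the covariance matrix of the fitted values, so that under normal errors the loss is stochastically no larger than that of OLS. Second, we give a necessary and sufficient condition for the weights to remove any prescribed fraction of the excess variance of OLS in every design. Third, the true and working covariance matrices may be arbitrary positive definite matrices. We also find the exact worst-case excess risk, relative to OLS, of all correctly ordered weights and of random weights from a power model of heteroscedasticity. Finally, we disprove the conjecture of Bryan, Zhou and Li on the relative trace, and determine the closure of the set of relative eigenvalues that subscedastic weights can produce.
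\end{abstract}

\section{Introduction}\label{sec:intro}

The weights used in a regression are rarely the correct ones. They come from a working model, a pilot study or a guess, and the alternative to using them is usually not to weight at all. It is therefore useful to know how accurate the weights must be to improve on an unweighted fit, in what sense they improve on it, and by how much.

We study these questions in the linear model
\begin{equation}\label{eq:model}
 y=X\beta+\varepsilon,\qquad \E[\varepsilon]=0,\qquad \mathrm{Cov}[\varepsilon]=\Omega\in\mathcal S_+^n,
\end{equation}
where $\mathcal S_+^n$ is the set of $n\times n$ positive definite matrices. Throughout, a design $X\in\mathbb R^{n\times p}$ has rank $p$, and $1\le p<n$. A working covariance matrix $\tO\in\mathcal S_+^n$ defines the \emph{feasible weighted least squares} (FLS) estimate
\[
 b_X(\tO)=(X^\top\tO^{-1}X)^{-1}X^\top\tO^{-1}y .
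\]
When $\tO$ is not random, the covariance matrix of this estimate is
\[
 H_X(\tO,\Omega)=(X^\top\tO^{-1}X)^{-1}X^\top\tO^{-1}\Omega\tO^{-1}X(X^\top\tO^{-1}X)^{-1}.
\]
The choice $\tO=I_n$ gives the \emph{ordinary least squares} (OLS) estimate, and $\tO=\Omega$ gives the optimal \emph{weighted least squares} (WLS) estimate.

Classical inequalities bound the loss of efficiency of OLS or FLS relative to WLS \citep{bw,knott,kr,rao}. They do not decide which of the two computable estimates is better. A more recent literature selects among or combines estimates so as to do at least as well as OLS asymptotically \citep{drw,gafarov,cr}, while \citet{wiens} shows that OLS is minimax over certain classes of covariance matrices. Finite-sample comparisons with OLS were made by \citet{taylor} for two groups and by \citet{szroeter} for ordered variances.

The closest earlier work is that of \citet{bzl}. For diagonal $\Omega$ and $\tO$ with entries $\omega_i$ and $\tw_i$, they call $\tO$ \emph{subscedastic} if the determinant inequality $|H_X(\tO,\Omega)|\le|H_X(I_n,\Omega)|$ holds for every $X$. Their Theorem~1 and Corollary~1 show that this is equivalent to
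\begin{equation}\label{eq:bzl}
 1\le\frac{\tw_i}{\tw_j}\le2\frac{\omega_i}{\omega_j}-1\qquad\text{whenever }\omega_i\ge\omega_j .
\end{equation}
They obtain the same condition for the trace, and for non-diagonal matrices that are assumed to be simultaneously diagonalizable. They leave general covariance matrices open, and conjecture that \eqref{eq:bzl} also suffices for
\begin{equation}\label{eq:conj}
 \frac1p\tr\big\{H_X(\tO,\Omega)H_X(I_n,\Omega)^{-1}\big\}\le1\qquad\text{for every }X.
\end{equation}

In this article we show that their characterization is the endpoint of a sharp family of eigenvalue inequalities. OLS acts as though every variance ratio $\omega_i/\omega_j$ were equal to one. Suppose that $\tO$ reduces the error in each ratio $\omega_i/\omega_j\ge1$ to at most a fraction $\delta\le1$ of the error made by OLS. We prove that the FLS fit is then at least as good, eigenvalue by eigenvalue and in every design, as a fit that retains only the fraction $\delta^2$ of the excess covariance of OLS. The converse holds as well, with no assumption on the eigenvectors of $\Omega$ and $\tO$.

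Section~\ref{sec:spectral} states this theorem and its first consequences. Section~\ref{sec:risk} gives the exact worst-case excess risk of ordered weights, subscedastic or not, and applies it to random weights. Section~\ref{sec:relative} disproves \eqref{eq:conj} and identifies the measures of relative variance that \eqref{eq:bzl} does control. Section~\ref{sec:disc} discusses what remains open. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{Spectral properties of subscedastic weights}\label{sec:spectral}

Let $\mathcal V^{n,p}$ be the set of $n\times p$ matrices with orthonormal columns, and let $U\in\mathcal V^{n,p}$ have the same column space as $X$. Write
\[
 H_F=H_U(\tO,\Omega),\qquad H_O=U^\top\Omega U,\qquad H_W=(U^\top\Omega^{-1}U)^{-1}.
\]
The FLS, OLS and WLS fitted values have covariance matrices $UH_FU^\top$, $UH_OU^\top$ and $UH_WU^\top$. The eigenvalues of $H_F$, $H_O$ and $H_W$ are therefore the principal variances of the three fits, and they depend on $X$ only through its column space. We denote the eigenvalues of a symmetric matrix $M$ by $\lambda_1(M)\ge\dots\ge\lambda_p(M)$, and the Loewner order by $\preceq$.

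For $0\le\delta\le1$, let $\mathcal C_\Omega(\delta)$ be the set of $\tO\in\mathcal S_+^n$ that share an orthonormal basis of eigenvectors with $\Omega$, with corresponding eigenvalues $\tw_i$ and $\omega_i$ satisfying
\begin{equation}\label{eq:main}
 \left|\frac{\tw_i}{\tw_j}-\frac{\omega_i}{\omega_j}\right|\le\delta\left(\frac{\omega_i}{\omega_j}-1\right)\qquad\text{whenever }\omega_i\ge\omega_j .
\end{equation}
At $\delta=0$ this says that $\tO$ is proportional to $\Omega$, and at $\delta=1$ it is \eqref{eq:bzl}. We compare $H_F$ with
\[
 H_\delta=H_W+\delta^2(H_O-H_W).
\]
By a \emph{criterion} we mean a function $\Psi:\mathcal S_+^p\to\mathbb R$ such that $\Psi(QMQ^\top)=\Psi(M)$ for orthogonal $Q$, and $\Psi(M)<\Psi(M')$ whenever $M\preceq M'$ and $M\ne M'$. Examples are the determinant, the trace and $\{\tr(M^q)\}^{1/q}$ for $q\ne0$.

\begin{theorem}\label{thm:main}
Let $\Omega,\tO\in\mathcal S_+^n$. Fix $1\le p<n$, $0\le\delta\le1$ and a criterion $\Psi$. The following are equivalent.
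\begin{enumerate}
\item[(a)] $\tO\in\mathcal C_\Omega(\delta)$.
\item[(b)] $\lambda_k(H_F)\le\lambda_k(H_\delta)$ for every $U\in\mathcal V^{n,p}$ and every $k=1,\dots,p$.
\item[(c)] $\Psi(H_F)\le\Psi(H_\delta)$ for every $U\in\mathcal V^{n,p}$.
\end{enumerate}
\end{theorem}

The results of \citet{bzl} correspond to the equivalence of (a) and (c) when $\delta=1$, the two matrices commute, and $\Psi$ is the determinant or the trace. Already at $\delta=1$, part (b) says more. For instance, it shows that subscedastic weights never increase the largest variance of a normalized linear combination of the fitted values. The theorem also settles the non-diagonal case, since common eigenvectors are now part of the conclusion.

For $\delta<1$ the theorem guarantees a gain over OLS. In terms of the generalized and total variances it takes the following form.

\begin{corollary}\label{cor:gain}
For $0\le\delta\le1$, each of the inequalities
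\begin{align}
 |H_F|-|H_W|&\le\delta^2\,\big(|H_O|-|H_W|\big),\label{eq:det}\\
 \tr(H_F-H_W)&\le\delta^2\,\tr(H_O-H_W)\label{eq:tr}
\end{align}
holds for every $U\in\mathcal V^{n,p}$ if and only if $\tO\in\mathcal C_\Omega(\delta)$.
\end{corollary}

Inequality \eqref{eq:det} is unchanged when $U$ is replaced by $X$. Because the corollary is an equivalence, it gives the best constant for each subscedastic pair and each $p$. As an illustration, suppose that there are two groups with variance ratio $9$. Any working ratio between $7$ and $11$ satisfies \eqref{eq:main} with $\delta=1/4$, and so removes at least $15/16$ of the excess variance of OLS, whatever the design.

Control of every eigenvalue also allows the whole distribution of the loss to be compared. Let $b_X^\delta=\delta\,b_X(I_n)+(1-\delta)\,b_X(\Omega)$, which is the OLS estimate when $\delta=1$.

\begin{corollary}\label{cor:stoch}
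Let $0\le\delta\le1$, and suppose that $\Omega^{-1/2}\varepsilon$ in \eqref{eq:model} is spherically symmetric, as it is for normal errors. Then $\tO\in\mathcal C_\Omega(\delta)$ if and only if
\[
 \Pr\big\{\|Xb_X(\tO)-X\beta\|>t\big\}\le\Pr\big\{\|Xb_X^\delta-X\beta\|>t\big\}
\]
for every $n\times p$ design $X$ and every $t\ge0$.
\end{corollary}

We close this section with a bound for weights that need not be subscedastic. It says that no eigenvalue, in any design, is inflated by more than the worst factor that occurs with a single regressor.

\begin{proposition}\label{prop:kappa}
For arbitrary $\Omega,\tO\in\mathcal S_+^n$, let $\kappa$ be the maximum of $H_u(\tO,\Omega)/H_u(I_n,\Omega)$ over unit vectors $u$. Then $\lambda_k(H_F)\le\kappa\,\lambda_k(H_O)$ for all $p$, $U\in\mathcal V^{n,p}$ and $k$.
\end{proposition}

\section{Excess risk in the linear model}\label{sec:risk}

Estimated weights will sometimes overcorrect and violate \eqref{eq:bzl}. To average over such outcomes, we need the size of the resulting loss as well as the size of the gain in Corollary~\ref{cor:gain}. Define the \emph{excess risk}
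\[
 \mathcal E_X(\tO)=\E\|Xb_X(\tO)-X\beta\|^2-\E\|Xb_X(\Omega)-X\beta\|^2 ,
\]
which equals $\tr(H_F-H_W)$ for non-random $\tO$. Call $\tO$ \emph{ordered} if it shares an orthonormal basis of eigenvectors with $\Omega$ and $\tw_i\ge\tw_j$ whenever $\omega_i\ge\omega_j$. No restriction is placed on the size of the ratios $\tw_i/\tw_j$. Suprema below are taken over the $n\times p$ designs with $\mathcal E_X(I_n)>0$.

\begin{theorem}\label{thm:risk}
Suppose that $\Omega$ is not a multiple of $I_n$ and that $\tO$ is non-random and ordered. Let
\[
 \delta_*=\max_{\omega_i>\omega_j}\frac{|\tw_i/\tw_j-\omega_i/\omega_j|}{\omega_i/\omega_j-1}\in[0,\infty).
\]
Then $\mathcal E_X(\tO)\le\delta_*^2\,\mathcal E_X(I_n)$ for every design, and for each $1\le p<n$,
\[
 \sup_X\frac{\mathcal E_X(\tO)}{\mathcal E_X(I_n)}=\delta_*^2 .
\]
\end{theorem}

Let $\tO$ now be random, ordered and independent of $\varepsilon$, as when the order of the variances is known and their sizes are estimated from a pilot sample. Conditioning on $\tO$ shows that FLS has no greater risk than OLS in any design as soon as $\E[\delta_*^2]\le1$. The weights need not be subscedastic with probability one.

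This condition is also necessary in the power model
\begin{equation}\label{eq:power}
 \Omega=\sigma^2\diag(v_1^\theta,\dots,v_n^\theta),\qquad\theta>0,
\end{equation}
where $v_1,\dots,v_n$ are known positive numbers, not all equal, which are held fixed as the design varies. The three scedastic functions that \citet{bzl} take from \citet{rw} have this form, as does the two-group model.

\begin{corollary}\label{cor:random}
Assume \eqref{eq:power}, and let $\rho=\max_iv_i/\min_iv_i$. Let $\hat\theta\ge0$ be a random variable independent of $\varepsilon$, and let $\hat\Omega=\diag(v_1^{\hat\theta},\dots,v_n^{\hat\theta})$. Then for each $1\le p<n$,
\[
 \sup_X\frac{\mathcal E_X(\hat\Omega)}{\mathcal E_X(I_n)}
 =\frac{\E[(\rho^{\hat\theta}-\rho^{\theta})^2]}{(\rho^\theta-1)^2}\in[0,\infty].
\]
The risk of FLS is at most that of OLS in every $n\times p$ design if and only if this number is at most one.
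\end{corollary}

Thus a finite-sample comparison over all designs reduces to a scalar problem. The estimate $\rho^{\hat\theta}$ of the largest variance ratio must have mean squared error no greater than that of the constant estimate $1$. Moment conditions on ratios of random weights play a similar part in the estimation of a common mean \citep{nh}.

\section{Relative measures of variance}\label{sec:relative}

Theorem~\ref{thm:main} compares the eigenvalues of two matrices, but not their eigenvectors. The conjecture \eqref{eq:conj} depends on both, and it is false. For $m\ge2$ take
\[
 X=\begin{pmatrix}1&0\\0&1\\1&1\end{pmatrix},\qquad \Omega=\diag(1,2,m),\qquad\tO=\diag(1,2,2),
\]
so that \eqref{eq:bzl} holds. The two estimates are
\[
 b_X(I_3)=\frac13\begin{pmatrix}2&-1&1\\-1&2&1\end{pmatrix}y,\qquad
 b_X(\tO)=\frac15\begin{pmatrix}4&-1&1\\-2&3&2\end{pmatrix}y,
\]
and their covariance matrices are, respectively,
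\[
 \frac19\begin{pmatrix}m+6&m-6\\m-6&m+9\end{pmatrix},\qquad
 \frac1{25}\begin{pmatrix}m+18&2m-14\\2m-14&4m+22\end{pmatrix}.
\]
Hence
\[
 \frac12\tr\big\{H_X(\tO,\Omega)H_X(I_3,\Omega)^{-1}\big\}=\frac{m^2+125m+126}{50(3m+2)},
\]
which exceeds one for $m\ge24$ and is unbounded in $m$.

For $m\ge3$ the second coefficient has larger variance under FLS than under OLS. Theorem~\ref{thm:main}(b) therefore cannot be replaced by a Loewner inequality. Rescaling the second column of $X$ also shows that the trace comparison in Corollary~2 of \citet{bzl} should be read for designs with orthonormal columns, which is the case treated in their proof.

To describe how general this failure is, let $\mu_1\ge\dots\ge\mu_p>0$ be the eigenvalues of $H_X(\tO,\Omega)H_X(I_n,\Omega)^{-1}$. Any comparison of the two covariance matrices that is invariant under reparameterization is a function of these \emph{relative eigenvalues}.

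\begin{theorem}\label{thm:relative}
Let $n\ge2p$. Let $\mathcal M$ be the set of vectors $(\mu_1,\dots,\mu_p)$ obtained from all $n\times p$ designs and all diagonal pairs satisfying \eqref{eq:bzl}. The closure of $\mathcal M$ in $\{\mu:\mu_1\ge\dots\ge\mu_p>0\}$ is the subset on which
\[
 \mu_1\mu_2\cdots\mu_p\le1 .
\]
The same is true if the weights are restricted to the form $\tw_i=\min(\omega_i,\tau)$ with $\tau>0$.
\end{theorem}

Consequently, a continuous inequality in the relative eigenvalues holds for all subscedastic weights only if it already follows from the determinant inequality. In particular, for $p\ge2$ the power mean $(p^{-1}\sum_k\mu_k^q)^{1/q}$ is at most one on $\mathcal M$ when $q<0$, and is unbounded on $\mathcal M$ for every $q>0$. The conjecture \eqref{eq:conj} is the case $q=1$.

\section{Discussion}\label{sec:disc}

One number, the largest relative error $\delta_*$ in the variance ratios, determines the worst-case excess risk of ordered weights relative to OLS. When it is at most one, the comparison extends to every principal variance of the fit and to the distribution of the loss. It does not extend to individual coefficients. When a single coefficient is of interest, methods that target it directly \citep{drw,cr} offer a kind of protection that \eqref{eq:bzl} does not.

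Two questions are not answered here. For weights that are not ordered, Proposition~\ref{prop:kappa} bounds the ratio of the risks, but we have not determined the worst-case ratio of the excess risks. Also, Corollary~\ref{cor:random} requires weights that are independent of the errors, so it does not cover weights estimated from the residuals of the same regression.

\appendix

\section{Proofs}\label{sec:proofs}

Throughout, let
\[
 \Phi=\tO^{-1},\qquad A=U^\top\Phi U,\qquad L_F=\Phi UA^{-1},\qquad L_W=\Omega^{-1}UH_W .
\]
For the design $U$, the FLS, OLS and WLS estimates are $L_F^\top y$, $U^\top y$ and $L_W^\top y$, and $AH_FA=U^\top\Phi\Omega\Phi U$. Any $L$ with $L^\top U=I_p$ satisfies $L^\top\Omega L_W=H_W$. This gives the Gauss--Markov identity
\begin{equation}\label{eq:gm}
 L^\top\Omega L-H_W=(L-L_W)^\top\Omega(L-L_W)\succeq0 .
\end{equation}
The matrices $H_F$, $H_O$ and $H_W$ do not change when $(U,\Omega,\tO)$ is replaced by $(Q^\top U,Q^\top\Omega Q,Q^\top\tO Q)$ with $Q$ orthogonal. We may therefore take $\Omega$ and $\tO$ to be diagonal whenever they share an orthonormal basis of eigenvectors.

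\subsection{Proof of Theorem \ref{thm:main}}

The idea is to count the eigenvalues above a level $\lambda$, after scaling the weights in a way that depends on $\lambda$. The first lemma provides the scale, and the second gives the count. The third is used for necessity.

\begin{lemma}\label{lem:scale}
Let $\tO\in\mathcal C_\Omega(\delta)$ and $\min_i\omega_i\le\lambda\le\max_i\omega_i$. There is a $c>0$ such that
\begin{equation}\label{eq:cone}
 \left|c\,\frac{\omega_i}{\tw_i}-\lambda\right|\le\delta\,|\omega_i-\lambda|,\qquad i=1,\dots,n.
\end{equation}
\end{lemma}

\begin{proof}
First let $\lambda=\omega_j$, and take $c=\tw_j$. If $\omega_i\le\omega_j$, the left side of \eqref{eq:cone} is
\[
 \omega_i\left|\frac{\tw_j}{\tw_i}-\frac{\omega_j}{\omega_i}\right|\le\delta(\omega_j-\omega_i).
\]
If $\omega_i>\omega_j$, then \eqref{eq:main} and $\delta\le1$ give $\tw_i\ge\tw_j$, and the left side is
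\[
 \frac{\tw_j}{\tw_i}\,\omega_j\left|\frac{\omega_i}{\omega_j}-\frac{\tw_i}{\tw_j}\right|\le\delta(\omega_i-\omega_j).
\]
Any other $\lambda$ can be written as $(1-s)\omega_j+s\omega_l$, where $0<s<1$ and $\omega_j<\omega_l$ are consecutive distinct eigenvalues. Take $c=(1-s)\tw_j+s\tw_l$. For each $i$, the left side of \eqref{eq:cone} is convex in $s\in[0,1]$. The right side is affine in $s$, because $\omega_i\notin(\omega_j,\omega_l)$. The inequality holds at $s=0$ and $s=1$, so it holds in between.
\end{proof}

\begin{lemma}\label{lem:level}
With $\lambda$ and $c$ as in Lemma~\ref{lem:scale}, every $U\in\mathcal V^{n,p}$ satisfies
\begin{equation}\label{eq:level}
 c^2A(H_F-\lambda I_p)A\preceq H_\delta-\lambda I_p .
\end{equation}
\end{lemma}

\begin{proof}
Take $\Omega$ and $\tO$ diagonal. By \eqref{eq:cone}, the diagonal matrix
\[
 D=\Omega^{-1}\big\{\delta^2(\Omega-\lambda I_n)^2-(c\,\Omega\Phi-\lambda I_n)^2\big\}
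\]
is positive semidefinite. Expanding the squares gives
\[
 U^\top DU=\delta^2H_O-2\delta^2\lambda I_p-(1-\delta^2)\lambda^2H_W^{-1}-c^2AH_FA+2c\lambda A .
\]
It follows that
\begin{multline*}
 H_\delta-\lambda I_p-c^2A(H_F-\lambda I_p)A\\
 =U^\top DU+\lambda(cA-I_p)^2+(1-\delta^2)(H_W-\lambda I_p)H_W^{-1}(H_W-\lambda I_p).
\end{multline*}
Each of the three terms on the right is positive semidefinite.
\end{proof}

The designs in the next lemma are those used for necessity by \citet{bzl}.

\begin{lemma}\label{lem:pair}
Let $\Omega$ and $\tO$ be diagonal, let $i\ne j$, and put $r=\omega_i/\omega_j$ and $\tilde r=\tw_i/\tw_j$. For $0<t<1$, let $U_t\in\mathcal V^{n,p}$ have first column $\sqrt{1-t}\,e_i+\sqrt t\,e_j$, and let its other columns be $p-1$ standard basis vectors different from $e_i$ and $e_j$. Then $H_F$, $H_O$ and $H_W$ are diagonal and agree outside their first entries $h_F$, $h_O$ and $h_W$. These satisfy
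\[
 h_F-h_W=s_t\,\frac{(\tilde r-r)^2}{(1-t+t\tilde r)^2},\qquad
 h_O-h_W=s_t\,(r-1)^2,\qquad
 s_t=\frac{\omega_j\,t(1-t)}{1-t+tr}.
\]
\end{lemma}

\begin{proof}
The design exists because $p-1\le n-2$. Its columns have disjoint supports, so the three matrices are diagonal, and a column $e_l$ contributes the entry $\omega_l$ to each. The first column gives
\[
 h_F=\omega_j\,\frac{(1-t)r+t\tilde r^2}{(1-t+t\tilde r)^2},\qquad h_W=\frac{\omega_j\,r}{1-t+tr}.
\]
The first formula now follows from
\[
 \{(1-t)r+t\tilde r^2\}(1-t+tr)-r(1-t+t\tilde r)^2=t(1-t)(\tilde r-r)^2,
\]
and the second is its special case $\tilde r=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a)$\implies$(b). Fix $U$ and $k$, and put $\lambda=\lambda_k(H_\delta)$. The eigenvalues of $H_O$ and $H_W$ lie in $[\min_i\omega_i,\max_i\omega_i]$, and hence so do those of their convex combination $H_\delta$. Lemma~\ref{lem:level} therefore applies. The right side of \eqref{eq:level} has at most $k-1$ positive eigenvalues, so the same is true of the left side. Since $cA$ is symmetric and invertible, Sylvester's law of inertia shows that $H_F-\lambda I_p$ has at most $k-1$ positive eigenvalues. That is, $\lambda_k(H_F)\le\lambda$.

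(b)$\implies$(c). By (b) there is an orthogonal $Q$ with $H_F\preceq QH_\delta Q^\top$. Hence $\Psi(H_F)\le\Psi(H_\delta)$.

(c)$\implies$(a). Choose orthonormal coordinates in which $\Omega$ is diagonal. We first show that $\tO$ is then diagonal too, using the classical fact that OLS is optimal on invariant subspaces of $\Omega$ \citep{kruskal}. Let the columns of $U$ be any $p$ standard basis vectors. Then $H_O=H_W=H_\delta$, so (c) gives $\Psi(H_F)\le\Psi(H_W)$. By \eqref{eq:gm}, $H_F\succeq H_W$. Strict monotonicity of $\Psi$ forces $H_F=H_W$, and then \eqref{eq:gm} forces $L_F=L_W=U$. Thus $\Phi U=UA$, and every $p$-dimensional coordinate subspace is invariant under $\Phi$. Since $p<n$, the intersection of those that contain $e_i$ is the line through $e_i$. Each $e_i$ is therefore an eigenvector of $\Phi$.

Now let $\omega_i\ge\omega_j$ with $i\ne j$, and apply (c) to the design $U_t$ of Lemma~\ref{lem:pair}. The matrices $H_F$ and $H_\delta$ differ only in their first diagonal entry, so strict monotonicity gives $h_F-h_W\le\delta^2(h_O-h_W)$. Equivalently,
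\[
 |\tilde r-r|\le\delta\,(r-1)(1-t+t\tilde r).
\]
Letting $t\downarrow0$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gain}}

\begin{proof}
Inequality \eqref{eq:tr} is Theorem~\ref{thm:main}(c) for the trace. For the determinant, let $d_1,\dots,d_p\ge0$ be the eigenvalues of $H_W^{-1/2}(H_O-H_W)H_W^{-1/2}$. The function
\[
 \varphi(s)=|H_W+s(H_O-H_W)|=|H_W|\prod_{k=1}^p(1+sd_k)
\]
is a polynomial with non-negative coefficients, so it is convex on $[0,1]$. If $\tO\in\mathcal C_\Omega(\delta)$, Theorem~\ref{thm:main} gives
\[
 |H_F|\le\varphi(\delta^2)\le(1-\delta^2)|H_W|+\delta^2|H_O|,
\]
which is \eqref{eq:det}. Conversely, in every design used to prove (c)$\implies$(a), the matrix $H_O-H_W$ has rank at most one. For those designs $\varphi$ is affine and \eqref{eq:det} reads $|H_F|\le|H_\delta|$. That proof therefore gives $\tO\in\mathcal C_\Omega(\delta)$.
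\end{proof}

\subsection{Proof of Corollary \ref{cor:stoch}}

\begin{proof}
Put $\xi=\Omega^{-1/2}\varepsilon$. If $L^\top U=I_p$, the fit $UL^\top y$ has squared error $\xi^\top\Omega^{1/2}LL^\top\Omega^{1/2}\xi$. By spherical symmetry, this has the distribution of
\[
 \sum_{k=1}^p\lambda_k(L^\top\Omega L)\,\xi_k^2 .
\]
The FLS fit has $L=L_F$ and $L^\top\Omega L=H_F$. The fit $Xb_X^\delta$ has $L=L_W+\delta(U-L_W)$, and so $L^\top\Omega L=H_\delta$ by \eqref{eq:gm}. If $\tO\in\mathcal C_\Omega(\delta)$, Theorem~\ref{thm:main}(b) orders the two sums for every value of $\xi$. Conversely, stochastic ordering implies the ordering of expected squared errors, which is Theorem~\ref{thm:main}(c) for the trace.
\end{proof}

\subsection{Proof of Proposition \ref{prop:kappa}}

\begin{proof}
For a unit vector $a\in\mathbb R^p$, the definition of $\kappa$ at $u=Ua$ and the Cauchy--Schwarz inequality give
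\[
 (Aa)^\top H_F(Aa)=u^\top\Phi\Omega\Phi u\le\kappa\,(a^\top Aa)^2\,a^\top H_Oa\le\kappa\,\|Aa\|^2\,a^\top H_Oa .
\]
Let $V$ be the span of orthonormal eigenvectors of $H_O$ for $\lambda_k(H_O),\dots,\lambda_p(H_O)$. On the subspace $AV$, which has dimension $p-k+1$, the Rayleigh quotient of $H_F$ is at most $\kappa\lambda_k(H_O)$. The Courant--Fischer theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}

\begin{proof}
Take $\Omega$ and $\tO$ diagonal, and write $\delta=\delta_*$. Apply Lemma~\ref{lem:pair} to a pair attaining the maximum that defines $\delta$. As $t\downarrow0$, the ratio of excess risks tends to $\delta^2$. It remains to prove the upper bound. For $\delta\le1$ this is \eqref{eq:tr}, so assume that $\delta>1$.

Give $\mathbb R^{n\times p}$ the inner product $\langle M,M'\rangle=\tr(M^\top\Omega M')$, with norm $\|\cdot\|_\Omega$. Put $K=L_F-U$ and $N=U-L_W$. By \eqref{eq:gm},
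\[
 \mathcal E_X(I_n)=\|N\|_\Omega^2,\qquad\mathcal E_X(\tO)=\|K+N\|_\Omega^2 .
\]
Since $K^\top U=0$, we have $\langle K,L_W\rangle=0$, and hence $\langle K,N\rangle=\langle K,U\rangle$. We claim that
\begin{equation}\label{eq:ball}
 \|K\|_\Omega^2+(1+\delta)\langle K,N\rangle\le0 .
\end{equation}

Choose the orthonormal basis $U$ so that $A$ is diagonal. Let $u$ be one of its columns, let $\alpha=u^\top\Phi u$, and put $a_i=1/(\alpha\tw_i)$. The corresponding column of $K$ has entries $(a_i-1)u_i$, and $\sum_iu_i^2(a_i-1)=0$. This column contributes
\begin{equation}\label{eq:column}
 \sum_{i=1}^nu_i^2\,(a_i-1)\,\omega_i(a_i+\delta)
\end{equation}
to the left side of \eqref{eq:ball}.

Suppose that $a_i<1<a_j$. Then $\tw_i>\tw_j$, and so $r=\omega_i/\omega_j>1$ because $\tO$ is ordered. The definition of $\delta$ gives
\[
 a_j=a_i\,\frac{\tw_i}{\tw_j}\le a_i\{r+\delta(r-1)\}\le a_ir+\delta(r-1),
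\]
that is, $\omega_j(a_j+\delta)\le\omega_i(a_i+\delta)$. Hence there is a number $m$ such that $\omega_l(a_l+\delta)\le m$ whenever $a_l>1$, and $\omega_l(a_l+\delta)\ge m$ whenever $a_l<1$. The sum \eqref{eq:column} is then at most $m\sum_iu_i^2(a_i-1)=0$. Summing over the columns proves \eqref{eq:ball}.

Completing the square in \eqref{eq:ball} gives $\|K+\tfrac{1+\delta}{2}N\|_\Omega\le\tfrac{1+\delta}{2}\|N\|_\Omega$. By the triangle inequality,
\[
 \|K+N\|_\Omega\le\frac{1+\delta}{2}\|N\|_\Omega+\frac{\delta-1}{2}\|N\|_\Omega=\delta\,\|N\|_\Omega .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:random}}

\begin{proof}
By independence, $\mathcal E_X(\hat\Omega)$ is the expectation over $\hat\theta$ of the excess risk for fixed weights. Fix $\hat\theta$ and put $q=\hat\theta/\theta\ge0$. The matrix $\hat\Omega$ is ordered, and a true ratio $r>1$ corresponds to the working ratio $r^q$. Now
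\[
 \frac{|r^q-r|}{r-1}=\left|\frac{r^q-1}{r-1}-1\right| .
\]
The chord slope $(r^q-1)/(r-1)$ tends to $q$ as $r\downarrow1$. It is non-increasing in $r$ if $q\le1$, by concavity, and non-decreasing if $q\ge1$, by convexity. In both cases the displayed quantity is non-decreasing in $r$. It is therefore maximized at the largest ratio $r=\rho^\theta$, and
\[
 \delta_*=\frac{|\rho^{\hat\theta}-\rho^\theta|}{\rho^\theta-1}.
\]
Taking expectations in Theorem~\ref{thm:risk} gives the upper bound. It also shows that $\mathcal E_X(\hat\Omega)=0$ whenever $\mathcal E_X(I_n)=0$.

For the lower bound, apply Lemma~\ref{lem:pair} with $v_i$ largest and $v_j$ smallest. The design $U_t$ does not depend on $\hat\theta$, and its ratio of excess risks is
\[
 \E\left[\frac{\delta_*^2}{(1-t+t\rho^{\hat\theta})^2}\right].
\]
As $t\downarrow0$, this tends to $\E[\delta_*^2]$ by monotone convergence.
\end{proof}

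\subsection{Proof of Theorem \ref{thm:relative}}

We use two lemmas. The first constructs subscedastic pairs.

\begin{lemma}\label{lem:limit}
Let $n\ge2p$, let $Z\in\mathcal S_+^p$, and let $B$ be a $p\times p$ diagonal matrix with diagonal entries in $(0,1)$. Then $(BZB,Z)$ is a limit of pairs $(H_F,H_O)$ that arise from diagonal $\Omega$ and $\tO$ with $\tw_i=\min(\omega_i,\tau)$ for some $\tau>0$.
\end{lemma}

\begin{proof}
Choose $c>\lambda_1(B^{-1})$. Define positive diagonal matrices $C$ and $S$ by $C^2=(B^{-1}-I_p)/(c-1)$ and $S^2=I_p-C^2$. For $\eta>0$ put
\[
 U=\begin{pmatrix}0\\C\\S\end{pmatrix},\qquad
 \Omega=\begin{pmatrix}\eta I_{n-p}&0\\0&S^{-1}ZS^{-1}\end{pmatrix},\qquad
 \tO=\begin{pmatrix}\eta I_{n-p}&0\\0&c\eta I_p\end{pmatrix},
\]
where the zero block of $U$ has $n-2p$ rows. Then $U\in\mathcal V^{n,p}$. Since $\Phi$ is proportional to $\diag(cI_{n-p},I_p)$ and $cC^2+S^2=B^{-1}$,
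\[
 H_O=\eta C^2+Z,\qquad H_F=B(\eta c^2C^2+Z)B .
\]
These converge to $Z$ and $BZB$ as $\eta\downarrow0$. An orthogonal change of the last $p$ coordinates makes $\Omega$ diagonal and leaves $\tO$ unchanged. Once $c\eta\le\lambda_p(S^{-1}ZS^{-1})$, we have $\tw_i=\min(\omega_i,c\eta)$ for all $i$.
\end{proof}

The second lemma is a real special case of the theorem of \citet{horn} on matrices with prescribed eigenvalues and singular values. We include its short proof.

\begin{lemma}\label{lem:horn}
If $M\in\mathcal S_+^p$ has determinant $\gamma^p$ with $\gamma>0$, then $M$ is orthogonally similar to $TT^\top$ for a real lower triangular $T$ whose diagonal entries all equal $\sqrt\gamma$.
\end{lemma}

\begin{proof}
We use induction on $p$, the case $p=1$ being clear. Since $\lambda_p(M)\le\gamma\le\lambda_1(M)$, some unit vector has Rayleigh quotient $\gamma$. In an orthonormal basis starting with that vector,
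\[
 M=\begin{pmatrix}\gamma&z^\top\\z&M_2\end{pmatrix}.
\]
The Schur complement $M_2-zz^\top/\gamma$ is positive definite with determinant $\gamma^{p-1}$. By induction, after an orthogonal change of the last $p-1$ coordinates it equals $T_2T_2^\top$ with $T_2$ of the required form. In these coordinates take
\[
 T=\begin{pmatrix}\sqrt\gamma&0\\z/\sqrt\gamma&T_2\end{pmatrix}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relative}]
The relative eigenvalues are the same for $X$ and $U$. Theorem~\ref{thm:main} with $\delta=1$ gives $\prod_k\mu_k\le1$ on $\mathcal M$, and hence on its closure.

Weights of the form $\tw_i=\min(\omega_i,\tau)$ satisfy $1\le\tw_i/\tw_j\le\omega_i/\omega_j$ for $\omega_i\ge\omega_j$, so they satisfy \eqref{eq:bzl}. It therefore suffices to approximate, using such weights, any $\mu$ with $\prod_k\mu_k<1$. By Lemma~\ref{lem:horn}, $\mu$ is the vector of eigenvalues of $TT^\top$, where $T$ is lower triangular with constant diagonal in $(0,1)$. Let $T_1$ be an arbitrarily small perturbation of $T$ that is lower triangular with distinct diagonal entries in $(0,1)$. Then $T_1=G^{-1}BG$, where $G$ is real and invertible and $B$ is diagonal with diagonal entries in $(0,1)$. Put $Z=GG^\top$. The matrix $(BZB)Z^{-1}$ is similar to
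\[
 G^{-1}BZB\,G^{-\top}=T_1T_1^\top .
\]
By Lemma~\ref{lem:limit}, the vector of eigenvalues of $T_1T_1^\top$ is a limit of vectors of relative eigenvalues produced by weights of the stated form. Letting $T_1\to T$ completes the proof.
\end{proof}

\end{document}
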